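# Sparse-Noise Low-Rank Mechanism: Attaining the Optimal Error Constant for Batch Queries under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of linear queries can be answered under $\epsilon$-differential privacy by factoring its workload matrix and perturbing the intermediate answers. Yuan et al. proved that their Low-Rank Mechanism (LRM), which does this with Laplace noise, is within a factor $O(C^2r)$ of the optimal squared error. Here $r$ is the rank and $C$ the condition number. The best published factor for any efficient mechanism is $O(\log^2 r)$.

We keep the decomposition of LRM and change its noise: most intermediate answers are left exact, and one Gaussian vector is added at the end. Privacy remains pure. On two classes of workloads we determine the optimal error over all mechanisms *including its leading constant*, and attain it in polynomial time, so that the factor becomes $1+o(1)$. The first class consists of the Kronecker powers of any non-degenerate workload, and includes data cubes and multi-dimensional range queries. The second consists of redundant incoherent workloads with $C\to1$, and includes random queries. On every workload, the same mechanism achieves the factor $O(\log r)$.

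## 1. Introduction

Differential privacy [6] protects individual records by randomizing the answers to statistical queries. For a fixed privacy budget $\epsilon$, the task is to answer a given batch of queries as accurately as possible.

Consider a table of patients with $k$ yes/no attributes. Its *data cube* has $3^k$ counting queries, each of which fixes some attributes and leaves the others free. For one attribute the queries are
$$q_1=x_{\rm yes},\qquad q_2=x_{\rm no},\qquad q_3=x_{\rm yes}+x_{\rm no},$$
and for $k$ attributes the workload matrix is the $k$-th Kronecker power of this one. Adding Laplace noise to each query gives total squared error $2\cdot12^k/\epsilon^2$. Adding it to each cell gives $2\cdot4^k/\epsilon^2$. We will show that the least error of any private mechanism is
$$(0.0726\ldots+o(1))\;k\,(2+\sqrt3)^k/\epsilon^2 .$$

Existing guarantees are much coarser. In this example, the main optimality theorem for LRM [20, Theorem 2] leaves a factor exponential in $k$, and the mechanism of Bhaskara et al. [1] leaves a factor $O(k^2)$.

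We propose the *Sparse-noise Low-Rank Mechanism* (SLRM), which contains LRM as a special case. It improves the factor $O(C^2r)$ as follows.

| Workloads | Factor for SLRM | Result |
|---|---|---|
| $W^{\otimes k}$, for any fixed non-degenerate $W$ | $1+o(1)$ | Theorem 2 |
| redundant and incoherent, with bounded $C$ | $(1+o(1))C^2$ | Theorem 3 |
| all, for $\epsilon\le1$ | $O(\log (r+1))$ | Theorem 4 |

The comparison is with all $\epsilon$-differentially private mechanisms, including biased and data-dependent ones. All three lower bounds come from one coupling between the noise of a private mechanism and a Gaussian vector.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 defines SLRM and states its guarantees. Section 5 gives the algorithms, Section 6 works out examples, and Section 7 concludes. The proofs are in Appendix A.

## 2. Related Work

Section 2.1 covers general mechanisms, Section 2.2 covers factorizations, and Section 2.3 credits the techniques we borrow.

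### 2.1 Differential Privacy Mechanisms

Hardt and Talwar [8] introduced volume lower bounds and the $K$-norm mechanism. They obtained an $O(\log^3 r)$ approximation to the optimal squared error, assuming the hyperplane conjecture. They also found the optimal error of random queries up to a constant factor.

Bhaskara et al. [1] removed the assumption and improved the factor to $O(\log^2r)$. To our knowledge, this is the best published guarantee for arbitrary workloads under pure privacy. Both mechanisms sample from convex bodies, whereas SLRM draws only independent scalars. Tight orders of growth are known for some particular workloads, such as continual counting [9].

### 2.2 Matrix Mechanisms

Li et al. [12] introduced the matrix mechanism, and LRM [20] is a formulation of it with Laplace noise. McKenna et al. [13] optimize strategies for Kronecker product workloads.

Under the weaker $(\epsilon,\delta)$-privacy, Gaussian factorizations are nearly optimal among all mechanisms [14, 7, 15]. The best such factorizations of marginal and product queries are known exactly [11]. Gaussian noise alone never gives pure privacy. Theorem 2 identifies the extra error that pure privacy requires on product workloads.

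### 2.3 Techniques

The reduction to data-independent noise is due to [1], and covariance lower bounds like the one in Lemma 2 appear in [7, 15]. Lemma 1 is a quantitative form of the bounded shrinkage property of spike-and-slab priors [10]. Lemma 3 follows the pattern of transport proofs of Gaussian inequalities [4]. The typical subspaces used for Theorem 2 come from quantum coding [18].

Lemma 7 extends the symmetric case of Bizeul's mean-width bound for isotropic convex bodies [2] (see also [16]) to noise that need not be log-concave. Our proof is different, and its entropy pigeonhole step resembles correlation rounding [17]. Algorithm 2 uses Talagrand's majorizing measure theorem [19] in the algorithmic form of [3].

## 3. Preliminaries

We write $|x|$ for the Euclidean norm, $g$ for a standard normal scalar, and $G$ for a standard normal vector. Logarithms are natural.

### 3.1 Differential Privacy

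A database is a vector $D$ of $n$ counts. A mechanism $M$ is $\epsilon$-differentially private if $\Pr(M(D)\in E)\le e^\epsilon\Pr(M(D')\in E)$ for all events $E$ and all neighbors $D,D'$.

Our mechanism satisfies this for all real $D,D'$ with $\|D-D'\|_1\le1$. A competing mechanism need only satisfy it for $D,D'\in\mathbb N^n$ that differ by one in a single count. The results therefore also hold for the intermediate definitions of neighbors, such as that of [20].

### 3.2 Batch Linear Queries

A workload is a nonzero $m\times n$ matrix $W$, with columns $w_j$, rank $r$, and nonzero singular values $\lambda_1\ge\dots\ge\lambda_r$. Put $C=\lambda_1/\lambda_r$ and
$$\mathrm{OPT}_\epsilon(W)=\inf_M\ \sup_{D\in\mathbb N^n}\mathbb E|M(D)-WD|^2 ,$$
where $M$ ranges over the competing mechanisms. As in [1, 8, 20], the database size is unrestricted. Projecting onto the column space preserves privacy and does not increase error, so we identify that space with $\mathbb R^r$.

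### 3.3 Matrices and Gaussian Vectors

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A *density matrix* is a positive semidefinite matrix of trace one. $\mathrm{Ent}$ denotes the Shannon entropy of a probability vector, or of the spectrum of a density matrix. We use three known results.

**Fact 1** (Brenier map; [4′, Corollary 5]). A smooth positive probability density on $\mathbb R^r$ is pushed forward to the standard Gaussian by a smooth diffeomorphism that is the gradient of a convex function.

**Fact 2** (quantum Pinsker inequality [5]). Density matrices satisfy $\mathrm{tr}\,R(\log R-\log R')\ge\frac12\|R-R'\|_*^2$.

**Fact 3** ([19]; [3, Theorems 1.1 and 1.3]). Given a finite set $\mathcal X\subset\mathbb R^r$, one can compute in polynomial time a spanning tree on $\mathcal X$, with edge vectors $d_e$ and labels $p_e>0$, such that $\sum_ep_e\le\frac12$ and every path in the tree satisfies
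$$\sum_{e\in\rm path}|d_e|\sqrt{\log(1/p_e)}=O\Big(\mathbb E\max_{x\in\mathcal X}\langle x,G\rangle\Big).$$

## 4. Workload Decomposition

Gaussian noise violates pure privacy only in its tails. Along a single direction, a rare Laplace jump is enough to repair them.

**Definition 1 (Sparse Laplace Noise).** For $\sigma\ge0$ let
$$s(\sigma)=\min\{2,\ 16(2+\sigma^2)^2e^{-\sigma^2/2}\}.$$
If $s(\sigma)=2$, the law $\mathrm{SL}(\sigma)$ is Laplace with scale 1. Otherwise it is Laplace with scale $2+\sigma^2$ with probability $8e^{-\sigma^2/2}$, and zero with the remaining probability.

The variance of $\mathrm{SL}(\sigma)$ is $s(\sigma)$. This function is non-increasing and is $O(e^{-\sigma^2/4})$.

**Lemma 1.** *If $\xi\sim\mathrm{SL}(\sigma)$ is independent of $g$, then $\sigma g+\xi$ has a 1-Lipschitz log-density.*

A single Gaussian vector can supply the term $\sigma g$ in many directions at once.

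**Definition 2 (Smoothed Decomposition).** A smoothed decomposition of $W$ consists of a matrix $B$ with columns $b_i$, a matrix $L$, a matrix $\Sigma\succeq0$, and numbers $\sigma_i\ge0$, such that
$$W=BL,\qquad \forall j\ \sum_i|L_{ij}|\le1,\qquad \forall i\ \ \sigma_i^2b_ib_i^T\preceq\Sigma .$$
Its *cost* is $\mathrm{tr}\,\Sigma+\sum_is(\sigma_i)|b_i|^2$.

SLRM draws independent $\xi_i\sim\mathrm{SL}(\sigma_i)$ and $G$, and releases only
$$M(D)=B(LD+\xi/\epsilon)+\Sigma^{1/2}G/\epsilon .$$

**Theorem 1.** *For every smoothed decomposition and every $\epsilon>0$, SLRM is $\epsilon$-differentially private and unbiased. Its expected squared error is its cost divided by $\epsilon^2$.*

With $\Sigma=0$ and $\sigma_i=0$ the cost is $2\,\mathrm{tr}(B^TB)$, and we recover LRM. The best smoothed decomposition is therefore never worse than the best decomposition in [20].

### 4.1 Optimality Analysis

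We say that a random vector $X$ *hides* a vector $v$ if $\mathbb E\varphi(X\pm v)\le e^\epsilon\,\mathbb E\varphi(X)$ for every measurable $\varphi\ge0$.

**Lemma 2.** *Suppose that an $\epsilon$-differentially private mechanism for $W$ has worst-case error $E_0<\infty$. Then some centered random vector $Z$ hides every $w_j$ and has $\mathbb E|Z|^2\le E_0$. Its covariance $\Gamma$ satisfies $w_jw_j^T\preceq(e^\epsilon-1)^2\Gamma$ for all $j$.*

The next lemma is the common source of our lower bounds. It produces a vector $S$ that privacy forces to be small along every column, while accuracy forces it to correlate with a Gaussian.

**Lemma 3.** *Let $X$ have finite second moments and hide vectors $v_j$ that span $\mathbb R^r$. Let $Y=X+\tau G'$, where $\tau>0$ and $G'$ is an independent standard Gaussian. There are a centered vector $S$, a standard Gaussian $G$ and a matrix $J\succ0$, all functions of $Y$, with the following properties.*

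1. *$|\langle v_j,S\rangle|\le\epsilon+|v_j|^2/(2\tau^2)$ for all $j$.*
2. *$\|\langle u,S\rangle\|_{L_q}\le|u|\,\|g\|_{L_q}/\tau$ for all $u$ and all $q\ge1$.*
3. *$\mathbb E\langle F(G),S\rangle=\mathbb E\,\mathrm{tr}(\nabla F(G)J)$ whenever $F$ is the gradient of a smooth convex function and $\mathbb E|F(G)|<\infty$.*
4. *$\mathbb E\,u^TJ^{-1}u=\mathbb E\langle u,Y\rangle\langle u,G\rangle$ for all $u$.*

To obtain exact constants, we test $S$ on the rare events $\langle v_j,G\rangle>t$. For $t\ge1$, expand
$$f(x)=\frac{\mathbf 1[x>t]}{\Pr(g>t)}=\sum_{l\ge0}a_lh_l(x)$$
in orthonormal Hermite polynomials, and put $f_{>d}=\sum_{l>d}a_lh_l$.

**Lemma 4.** *We have $\mathbb Ef(g)^2\le6te^{t^2/2}$ and $a_l^2\le(11t^2)^l$. In Lemma 3, suppose that all $|v_j|\le1$, and let $\pi$ be a probability vector supported on indices with $|v_j|=1$. Put*
$$\rho=\sum_j\pi_jv_jv_j^T,\qquad \Theta(h)=\sum_j\pi_j\,\mathbb E\big[h(\langle v_j,G\rangle)\langle v_j,S\rangle\big].$$
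*Then*
$$\frac{t}{\sqrt{\mathbb E\,X^T\rho X+\tau^2}}\le\epsilon+\frac1{2\tau^2}+|\Theta(f_{>1})|.\tag{1}$$

We now fix a workload $W$ and consider its powers $W^{\otimes k}$. Delete zero columns, and keep one copy of columns that agree up to sign. This affects neither the vectors to be hidden nor the achievable costs. Let
$$\Lambda=\min\{\mathrm{tr}P:\ P\succeq w_jw_j^T\text{ for all }j\}.$$
This is the value of the best Gaussian factorization [7].

In the variable $P^{-1}$, the objective is strictly convex and the constraints are linear. The minimizer $P$ is therefore unique. The optimality conditions give $P^2=\sum_jy_jw_jw_j^T$, with multipliers $y_j\ge0$ supported on the tight constraints. Put
$$v_j=P^{-1/2}w_j,\qquad \rho=P/\Lambda .$$
Then $|v_j|\le1$, and $\pi=y/\Lambda$ is a probability vector with $\sum_j\pi_jv_jv_j^T=\rho$. Taking traces shows that every probability vector with this property is supported on unit vectors.

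**Definition 3 (Entropy Gap).** Let $\alpha=\max\{\mathrm{Ent}(\pi):\sum_j\pi_jv_jv_j^T=\rho\}$ and $\beta=\mathrm{Ent}(\rho)$. The entropy gap of $W$ is $\kappa=\alpha-\beta$.

**Lemma 5.** *Algorithm 1 returns a smoothed decomposition of $W^{\otimes k}$ of cost at most $(2\kappa+o(1))k\Lambda^k$.*

**Lemma 6.** *For every fixed $\epsilon>0$, $\mathrm{OPT}_\epsilon(W^{\otimes k})\ge(2\kappa-o(1))k\Lambda^k/\epsilon^2$.*

Call $W$ *non-degenerate* if it does not have $r$ pairwise orthogonal nonzero columns.

**Theorem 2.** *For every workload $W$ and every fixed $\epsilon>0$, as $k\to\infty$,*
$$\mathrm{OPT}_\epsilon(W^{\otimes k})=(2\kappa+o(1))\,\frac{k\Lambda^k}{\epsilon^2}.$$
*If $W$ is non-degenerate, then $\kappa>0$, and SLRM with Algorithm 1 is $(1+o(1))$-approximately optimal among all $\epsilon$-differentially private mechanisms.*

Product structure is not needed when the columns are nearly orthogonal. In that case we can remove both the rank and the hidden constant from the factor $O(C^2r)$.

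**Theorem 3.** *Fix $\epsilon>0$. Consider a sequence of workloads with unit columns and bounded $C$, and put $\mu=\max_{i\ne j}|\langle w_i,w_j\rangle|$. Suppose that $n/r\to\infty$ and $\mu\log(n/r)\to0$. Then SLRM with $B=W$ and $L=I$ achieves error at most $(2+o(1))\,r\log(n/r)/\epsilon^2$, while*
$$\mathrm{OPT}_\epsilon(W)\ge(2-o(1))\,\frac{r\log(n/r)}{C^2\epsilon^2}.$$

### 4.2 Arbitrary Workloads

With no assumption on $W$, Lemma 3 still shows that the columns have small Gaussian width in the geometry of any private noise.

**Lemma 7.** *For $\epsilon\le1$, the covariance in Lemma 2 satisfies*
$$\mathbb E\max_j|\langle\Gamma^{-1/2}w_j,G\rangle|=O\big(\epsilon\sqrt{\log(r+1)}\big).$$

Conversely, small Gaussian width yields a cheap smoothed decomposition.

**Theorem 4.** *For every workload $W$, with probability at least $1-e^{-n}$, Algorithm 2 returns a smoothed decomposition for which SLRM has error $O(\log(r+1))\cdot\mathrm{OPT}_\epsilon(W)$ for all $0<\epsilon\le1$. The implied constant is universal, and privacy holds for every outcome of the algorithm.*

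## 5. Decomposition Algorithms

Neither algorithm depends on the data or on $\epsilon$.

For a symmetric $r\times r$ matrix $A$, let $A^{(i)}$ act as $A$ on the $i$-th tensor factor, and put $\bar A=\frac1k\sum_iA^{(i)}$. Take an orthonormal basis $(E_a)$ of the symmetric matrices, and set
$$A_a=E_a-\mathrm{tr}(E_a\rho)I,\qquad N=\sum_a\bar A_a^2,\qquad Q=(P^{1/2})^{\otimes k}.$$
The columns of $W^{\otimes k}$ are $Qv_{\mathbf j}$, where $v_{\mathbf j}=v_{j_1}\otimes\dots\otimes v_{j_k}$. The matrix $N$ is large on atypical columns, so it can be used to give them extra Gaussian noise at little cost.

**Algorithm 1: Product Workload Decomposition** ($k\ge2$, $\eta=k^{-1/4}$)

For each $\zeta\in\{1,\frac12,\dots,\frac1k\}$ perform the steps below, and return the cheapest result.

1. Set $t^2=2k(\kappa+3\zeta)$, $\Sigma_0=t^2I+k^{3/2}N$ and $\Sigma=Q\Sigma_0Q$.
2. Let $\Pi$ project onto the eigenvectors of $\rho^{\otimes k}$ with eigenvalue at most $e^{-k(\beta-\zeta)}$.
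3. Represent each $v_{\mathbf j}$ in the cheaper of two ways: as a single atom $b=v_{\mathbf j}$, or as $(1-\eta)b+\eta b'$ with atoms $b=\Pi v_{\mathbf j}/(1-\eta)$ and $b'=(I-\Pi)v_{\mathbf j}/\eta$.
4. Each nonzero atom $b$ gives a column $Qb$ of $B$, with $\sigma=(b^T\Sigma_0^{-1}b)^{-1/2}$. The coefficients from step 3 form $L$.

**Algorithm 2: General Workload Decomposition**

1. Draw $c(r^2+n)$ Gaussian vectors, for a large constant $c$. Let $\hat\psi(A)$ be the average of $\|W^TAG\|_\infty$ over them.
2. Minimize $\mathrm{tr}A^{-2}$ subject to $A\succ0$ and $\hat\psi(A)\le1$, to within a factor 2.
3. Apply Fact 3 to $\{0,Aw_1,\dots,Aw_n\}$. Put $l_e=|d_e|\sqrt{\log(1/p_e)}$, and let $V$ be the largest sum of the $l_e$ along a path.
4. Set $b_e=(V/l_e)A^{-1}d_e$, $\sigma_e^2=4\log(1/p_e)$ and $\Sigma=4V^2A^{-2}$.
5. If $e$ lies on the path from $0$ to $Aw_j$, set $L_{ej}=\pm l_e/V$ according to its orientation. Otherwise set $L_{ej}=0$.

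**Complexity Analysis.** The quantities $P$ and $\kappa$ depend only on the fixed matrix $W$. Given them, Algorithm 1 performs linear algebra in dimension $r^k$ on $n^k$ columns, which is polynomial in the size of $W^{\otimes k}$. In Algorithm 2, step 2 is a convex program of polynomial size, and step 3 is polynomial by Fact 3. Both algorithms produce at most twice as many intermediate queries as the workload has columns.

## 6. Examples

**Data cubes.** The one-attribute workload of Section 1 has singular values $\sqrt3$ and $1$. The optimality conditions hold for $P=\frac{1+\sqrt3}2(WW^T)^{1/2}$ and $\pi=(\frac12,\frac12)$. Hence
$$\Lambda=2+\sqrt3,\qquad\kappa=\log2-\mathrm{Ent}\Big(\tfrac{\sqrt3}{1+\sqrt3},\tfrac1{1+\sqrt3}\Big)=0.0363\ldots,$$
which gives the formula in the introduction.

**Range queries.** Suppose that $W$ is nonnegative, has rank at least two, and includes the total count. Any two columns then have positive inner product, so $W$ is non-degenerate. Theorem 2 therefore covers $k$-dimensional range, prefix and hierarchical queries over any fixed attribute domain of size at least two.

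**Random queries.** Let $W$ have independent uniform $\pm1$ entries, with $n/m\to\infty$ and $\log n=o(m^{1/3})$. Standard concentration bounds give $C\to1$ and, after scaling the columns, $\mu=O(\sqrt{(\log n)/m})$, with probability tending to one. By Theorem 3 the optimal error is $(2+o(1))m^2\log(n/m)/\epsilon^2$, and SLRM attains it. In this range, this supplies the constant in the bound of [8].

## 7. Conclusion

Changing the noise in LRM reduces its approximation factor from $O(C^2r)$ to $O(\log r)$ on every workload, and to $1+o(1)$ on non-degenerate product workloads and on random workloads. The exact constants are asymptotic, and we make no claim about how quickly they are approached. For arbitrary workloads we prove only the logarithmic factor. Whether the best smoothed decomposition is always within a constant factor of optimal remains open.

## Appendix A. Proofs

### Lemma 1

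If $\xi$ is Laplace with scale 1, its log-density is 1-Lipschitz, and convolution preserves this property.

Otherwise put $a=2+\sigma^2$ and $\theta=8e^{-\sigma^2/2}$. Then $\theta a^2<1$, which gives $\theta<\frac14$, $\sigma>2$ and $a\le\sigma^3$. The density of $\sigma g+\xi$ is $p=(1-\theta)\phi+\theta\ell$, where $\phi$ is the density of $\sigma g$ and $\ell$ is its convolution with the Laplace density of scale $a$. We have $|\ell'|\le\ell/2$ and $|\phi'|=|x|\phi/\sigma^2$. Hence $|p'|\le p$ for $|x|\le\sigma^2$.

For $|x|=\sigma^2+u$ with $u>0$, it suffices to show $u\phi(x)/\sigma^2\le\theta\ell(x)/2$. Since $ue^{-u/2}\le2/e$,
$$\frac{u\phi(x)}{\sigma^2}\le\frac{ue^{-\sigma^2/2-u}}{\sqrt{2\pi}\,\sigma^3}\le\frac{0.3}{\sigma^3}e^{-\sigma^2/2-u/2}.$$
By Jensen's inequality, $\ell(x)\ge\frac1{2a}e^{-(|x|+\sigma)/a}\ge\frac1{2a}e^{-3/2-u/2}$. Thus $\theta\ell(x)/2\ge\frac{0.4}{a}e^{-\sigma^2/2-u/2}$, which is large enough. ∎

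### Theorem 1

The output is $WD+Z/\epsilon$ with $Z=B\xi+\Sigma^{1/2}G$. Unbiasedness and the error formula follow from independence.

Fix $i$. Because $\Sigma\succeq\sigma_i^2b_ib_i^T$, the vector $Z$ is distributed as $(\sigma_ig+\xi_i)b_i$ plus an independent vector. By Lemma 1, translating $Z$ by $x_ib_i$ changes the probability of any event by a factor at most $e^{|x_i|}$. Applying this for each $i$ in turn, a translation by $Bx$ changes it by a factor at most $e^{\|x\|_1}$. For neighbors $D,D'$ take $x=\epsilon L(D-D')$, which has $\|x\|_1\le\epsilon$. ∎

### Lemma 2

Let $D$ be uniform on $\{1,\dots,K\}^n$, and put $Z_K=M(D)-WD$. For continuous $\varphi$ with values in $[0,1]$, privacy gives
$$\mathbb E\varphi(Z_K\pm w_j)\le e^\epsilon\,\mathbb E\varphi\big(M(D\mp e_j)-W(D\mp e_j)\big)\le e^\epsilon\big(\mathbb E\varphi(Z_K)+1/K\big).$$
Since $\mathbb E|Z_K|^2\le E_0$, a subsequence converges weakly. The limit has second moment at most $E_0$. It satisfies the inequality without the term $1/K$, so it hides every $w_j$. Subtracting its mean preserves both properties.

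The law of $Z+w_j$ has a density $h\in[e^{-\epsilon},e^\epsilon]$ with respect to the law of $Z$. Thus $\langle u,w_j\rangle=\mathbb E[(h(Z)-1)\langle u,Z\rangle]$, and Cauchy–Schwarz gives the covariance bound. In particular $\Gamma\succ0$. ∎

### Lemma 3

The density $p$ of $Y$ is smooth and positive, and $p(y\pm v_j)\le e^\epsilon p(y)$. Define
$$S=-\nabla\log p(Y)=\mathbb E[G'\mid Y]/\tau .$$
This vector is centered, and Jensen's inequality gives property 2.

The function $\log p(y)+|y|^2/(2\tau^2)$ is the logarithm of a Laplace transform, so it is convex. Therefore
$$\epsilon\ge\log p(y\pm v_j)-\log p(y)\ge\pm\langle\nabla\log p(y),v_j\rangle-|v_j|^2/(2\tau^2).$$
This is property 1. Since the $v_j$ span, $S$ is bounded.

Let $T$ be the map of Fact 1 for $p$, and set $G=T(Y)$ and $J=\nabla T(Y)$. Take smooth compactly supported cutoffs $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. Integration by parts gives
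$$\mathbb E[\chi(Y)\,\mathrm{tr}(\nabla F(G)J)]=\mathbb E[\chi(Y)\langle F(G),S\rangle]-\mathbb E\langle\nabla\chi(Y),F(G)\rangle .$$
The trace is nonnegative. Monotone convergence on the left and dominated convergence on the right give property 3.

For property 4, apply the same argument under the Gaussian measure to the field $z\mapsto\langle u,T^{-1}(z)\rangle u$. Its divergence at $G$ is $u^TJ^{-1}u\ge0$, and $\langle u,Y\rangle\langle u,G\rangle$ is integrable. ∎

### Lemma 4

Let $\phi$ be the standard normal density. For $t\ge1$ we have $\Pr(g>t)\ge\phi(t)/(2t)$, which bounds $\mathbb Ef^2=1/\Pr(g>t)$.

For $l\ge1$, integration by parts gives $a_l=\mathrm{He}_{l-1}(t)\phi(t)/(\sqrt{l!}\Pr(g>t))$, where $\mathrm{He}_l$ is the monic Hermite polynomial. Also $|\mathrm{He}_{l-1}(t)|=|\mathbb E(t+ig)^{l-1}|\le(2t\sqrt l)^{l-1}$. Hence $a_l^2\le(4t^2l)^l/l!\le(11t^2)^l$.

Since $f\ge0$ and $\mathbb Ef(g)=1$, property 1 gives $\Theta(f)\le\epsilon+1/(2\tau^2)$. Since $S$ is centered, $\Theta(h_0)=0$. Moreover $a_1=\mathbb E[g\mid g>t]\ge t$.

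Property 3 with $F(z)=\rho z$ gives $\Theta(h_1)=\mathbb E\,\mathrm{tr}(\rho J)$. By Cauchy–Schwarz and property 4,
$$1\le\mathbb E\,\mathrm{tr}(\rho J)\cdot\mathbb E\,\mathrm{tr}(\rho J^{-1}),\qquad \mathbb E\,\mathrm{tr}(\rho J^{-1})=\mathbb E\,Y^T\rho G\le\sqrt{\mathbb E\,X^T\rho X+\tau^2}.$$
Substituting into $a_1\Theta(h_1)=\Theta(f)-\Theta(f_{>1})$ proves (1). ∎

### Lemma 5

The output satisfies Definition 2 by construction. Fix $\zeta$ equal to the reciprocal of an integer. Implied constants may depend on $W$ and $\zeta$.

Write $\rho_k=\rho^{\otimes k}$, so that $Q^2=\Lambda^k\rho_k$, and measure costs in units of $\Lambda^k$. Since $\mathrm{tr}(\rho A_a)=0$, the cross terms in $\mathrm{tr}(\rho_k\bar A_a^2)$ vanish, and $\mathrm{tr}(\rho_kN)=O(1/k)$. The Gaussian part therefore costs $t^2+O(\sqrt k)$. An atom $b$ costs $s(\sigma)\,b^T\rho_kb$. We show that the atoms cost $o(1)$ in total.

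Call an atom *negligible* if $|b|=O(1)$ and $b^T\Sigma_0^{-1}b=O(k^{-3/2})$. Such an atom costs $e^{-\Omega(k^{3/2})}$. There are at most $2n^k$ atoms, so the negligible ones cost $o(1)$ together.

For a product $u=u_1\otimes\dots\otimes u_k$ of unit vectors, let $\hat\rho=\frac1k\sum_iu_iu_i^T$. The vectors $(A^{(i)}-u_i^TAu_i)u$ are orthogonal and have norm at most $\|A\|$. Hence
$$|\bar Au-\mathrm{tr}(A\hat\rho)u|\le\|A\|/\sqrt k.\tag{2}$$
Applying (2) twice to each $A_a$ gives
$$Nu=\|\hat\rho-\rho\|_F^2\,u+O(k^{-1/2}).\tag{3}$$

By compactness, there is $\delta>0$ such that every probability vector $q$ with $\|\sum_jq_jv_jv_j^T-\rho\|_F\le2\delta$ has $\mathrm{Ent}(q)\le\alpha+\zeta$. We also require $\delta\|\log\rho\|_F\le\zeta/2$. For each column put $u=v_{\mathbf j}/|v_{\mathbf j}|$. There are three cases.

*Case 1: $|v_{\mathbf j}|^2\le1/k$.* Since $t^2$ is of order $k$, the single atom $v_{\mathbf j}$ is negligible.

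*Case 2: $\|\hat\rho-\rho\|_F\ge\delta$.* By (3), $u=Nu/\|\hat\rho-\rho\|_F^2+O(k^{-1/2})$. We have $N\Sigma_0^{-1}N\preceq k^{-3/2}N$, $\|N\|=O(1)$ and $\Sigma_0^{-1}\preceq t^{-2}I$. So $v_{\mathbf j}$ is again negligible.

*Case 3: neither holds.* Only $O(\log k)$ factors of $v_{\mathbf j}$ have norm below one. The empirical distribution $q$ of $j_1,\dots,j_k$ therefore satisfies $\sum_jq_jv_jv_j^T=\hat\rho+o(1)$, and $\mathrm{Ent}(q)\le\alpha+\zeta$ for large $k$. Counting sequences by their empirical distribution, there are at most $(k+1)^ne^{k(\alpha+\zeta)}$ such columns.

For these columns use two atoms. Take $A=-\log\rho$. Then $\rho_k=e^{-k\bar A}$, so $\bar A\prec(\beta-\zeta)I$ on the range of $I-\Pi$. On the other hand, $\mathrm{tr}(A\hat\rho)\ge\beta-\zeta/2$. By (2), $|(I-\Pi)u|=O(k^{-1/2})$. Hence $|b'|^2=O(k^{-1/2})$, and $b'$ is negligible.

The other atom has $\sigma\ge(1-\eta)t$ and $b^T\rho_kb=O(e^{-k(\beta-\zeta)})$. All such atoms together cost at most
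$$\mathrm{poly}(k)\exp\big(k(\kappa+2\zeta)-(1-\eta)^2k(\kappa+3\zeta)\big)=o(1).$$

The total cost is thus at most $2k(\kappa+3\zeta)+O(\sqrt k)$, and $\zeta$ can be taken arbitrarily small. ∎

### Lemma 6

We may assume $\kappa>0$. Let $\pi$ attain $\alpha$. The vectors in its support are not pairwise orthogonal, since otherwise $\mathrm{Ent}(\rho)=\mathrm{Ent}(\pi)$. All sums below run over this support.

Take any mechanism for $W^{\otimes k}$ with finite error, and let $Z$ be given by Lemma 2. Then $X=Q^{-1}Z$ hides every $v_{\mathbf j}$, and $\mathbb E|Z|^2=\Lambda^k\,\mathbb E\,X^T\rho_kX$. Fix $0<\zeta<\kappa/4$, and apply Lemma 4 with
$$\pi_{\mathbf j}=\prod_i\pi_{j_i},\qquad \tau=k^{1/4},\qquad t^2=2k(\kappa-4\zeta).$$
It suffices to prove that $\Theta(f_{>1})\to0$, uniformly over mechanisms. Indeed, (1) then gives $\mathbb E\,X^T\rho_kX\ge(1-o(1))t^2/\epsilon^2$, and $\zeta$ is arbitrary.

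The columns are distinct up to sign, so $\mu=\max_{i\ne j}|\langle v_i,v_j\rangle|<1$. Fix an integer $d\ge2$ with $n\mu^d\le\zeta$.

*Degrees $2\le l\le d$.* For a unit vector $v$ we have $h_l(\langle v,G\rangle)=\langle v^{\otimes l},G_l\rangle$. Here $G_l$ is the normalized Hermite tensor, whose covariance is the projection onto symmetric tensors. By property 2 and Cauchy–Schwarz, $\|\mathbb E\,SG_l^T\|\le1/\tau\le1$. The nuclear norm is multiplicative under tensor products, so
$$|\Theta(h_l)|\le\|M_l\|_*^k,\qquad\text{where } M_l=\sum_j\pi_jv_j(v_j^{\otimes l})^T .$$

Now $\|M_l\|_*=\max_{\|U\|\le1}\sum_j\pi_j\langle v_j,Uv_j^{\otimes l}\rangle\le1$. Equality would require $Uv_j^{\otimes l}=v_j$ for all $j$. A contraction preserves inner products between vectors whose norms it preserves, so this would give $\langle v_i,v_j\rangle^l=\langle v_i,v_j\rangle$. That fails for a pair with $0<|\langle v_i,v_j\rangle|<1$. Hence $\|M_l\|_*<1$. Since $|a_l|\le\mathrm{poly}(k)$, we get $a_l\Theta(h_l)\to0$.

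*Degrees above $d$.* We have $\|f\|_{L_{k/(k-1)}}=\Pr(g>t)^{-1/k}=O(1)$. Subtracting the first $d+1$ Hermite terms gives
$$\|f_{>d}\|_{L_1}\le\|f_{>d}\|_{L_{k/(k-1)}}\le\mathrm{poly}(k).\tag{4}$$

Call $\mathbf j$ *typical* if $\pi_{\mathbf j}\le e^{-k(\alpha-\zeta)}$. Let $\Pi'$ project onto the eigenvectors of $\rho_k$ with eigenvalue at least $e^{-k(\beta+\zeta)}$, so that its rank is at most $e^{k(\beta+\zeta)}$. By Hoeffding's inequality, the atypical indices have total weight $e^{-\Omega(k)}$, and
$$\sum_{\mathbf j}\pi_{\mathbf j}|(I-\Pi')v_{\mathbf j}|^2=\mathrm{tr}\,\rho_k(I-\Pi')=e^{-\Omega(k)}.\tag{5}$$

We split $\Theta(f_{>d})$ into three parts.

First, the atypical indices contribute $o(1)$, by property 1 and (4).

Second, consider the components $\langle(I-\Pi')v_{\mathbf j},S\rangle$ of the typical indices. By property 2, their $L_k$ norms are at most $\sqrt k\,|(I-\Pi')v_{\mathbf j}|$. By Hölder's inequality, (4) and (5), they contribute $o(1)$.

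The third part is $\mathbb E\langle R,\Pi'S\rangle$, where
$$R=\sum_{\mathbf j\ \rm typical}\pi_{\mathbf j}\,f_{>d}(\langle v_{\mathbf j},G\rangle)\,v_{\mathbf j}.$$
For unit vectors $v,v'$, we have $\mathbb E\,h_l(\langle v,G\rangle)h_{l'}(\langle v',G\rangle)=\mathbf 1[l=l']\langle v,v'\rangle^l$. Therefore
$$\mathbb E|R|^2\le\mathbb Ef^2\cdot e^{-k(\alpha-\zeta)}\max_{\mathbf i}\sum_{\mathbf j}|\langle v_{\mathbf i},v_{\mathbf j}\rangle|^d\le6te^{t^2/2}e^{-k(\alpha-\zeta)}(1+n\mu^d)^k\le6te^{-k(\beta+2\zeta)}.$$
Property 2 gives $\mathbb E|\Pi'S|^2\le e^{k(\beta+\zeta)}$. By Cauchy–Schwarz, the third part has absolute value at most $\sqrt{6t}\,e^{-k\zeta/2}=o(1)$. ∎

### Theorem 2

Let $\pi$ attain $\alpha$. On the support of $\pi$, form the matrix $R_{ij}=\sqrt{\pi_i\pi_j}\langle v_i,v_j\rangle$. It has diagonal $\pi$ and the same nonzero spectrum as $\rho$. Thus
$$\kappa=\mathrm{tr}\,R(\log R-\log\mathrm{diag}\,\pi)\ge0,$$
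and by Fact 2, equality forces $R$ to be diagonal. In that case the supported $v_j$ form an orthonormal eigenbasis of $P$. The corresponding $w_j=P^{1/2}v_j$ are then $r$ pairwise orthogonal nonzero columns. So $\kappa>0$ when $W$ is non-degenerate.

The remaining claims follow from Theorem 1 and Lemmas 5 and 6. ∎

### Theorem 3

Put $\ell=\log(n/r)$. For the upper bound, take $\Sigma=\sigma^2I_r$ and $\sigma_j=\sigma$, with $\sigma^2=2\ell+4\log\ell$. The cost is $r\sigma^2+ns(\sigma)=r\sigma^2+O(r)$.

For the lower bound, take $Z$ from Lemma 2. Apply Lemma 4 with $X=Z$, $v_j=w_j$, uniform $\pi$, $t^2=2\ell$, and $\tau=\theta t$ for a fixed $\theta>0$. Here $\rho=WW^T/n\preceq(C^2/r)I$.

Let $R=\frac1n\sum_jf_{>1}(\langle w_j,G\rangle)w_j$. Eventually $11t^2\mu\le\frac12$, and then
$$\mathbb E|R|^2\le\frac{\mathbb Ef^2}n+\frac1{n^2}\sum_{i\ne j}\sum_{l\ge2}(11t^2)^l|\langle w_i,w_j\rangle|^{l+1}\le\frac{6t}r+242\,t^4\mu\,\mathrm{tr}\rho^2 .$$
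We have $\mathrm{tr}\rho^2\le C^2/r$ and $\mathbb E|S|^2\le r/\tau^2$. Hence
$$\Theta(f_{>1})^2=(\mathbb E\langle R,S\rangle)^2\le\theta^{-2}\big(6/t+242\,t^2\mu C^2\big)\to0 .$$
By (1), $(C^2/r)\,\mathbb E|Z|^2\ge(\epsilon^{-2}-\theta^2-o(1))\,2\ell$. Let $\theta\to0$. ∎

### Lemma 7

Apply Lemma 3 with $X=\Gamma^{-1/2}Z$, $v_j=\Gamma^{-1/2}w_j$ and $\tau=1$. By Lemma 2, $|v_j|\le e^\epsilon-1$, so property 1 gives $|\langle v_j,S\rangle|\le3\epsilon$. Property 4 gives $\mathbb EJ^{-1}\preceq\sqrt2I$. Put $\tilde J=(I+J^{-1})^{-1}$. Using operator convexity of the inverse for the last inequality, we have
$$0\preceq\tilde J\preceq I,\qquad\tilde J\preceq J,\qquad\mathbb E\tilde J\succeq I/3.\tag{6}$$

Let $\nu(x)=\max_j|\langle v_j,x\rangle|$ and $\omega=\mathbb E\nu(G)$. For $0\le t\le\frac12$, the function $\nu_t(x)=\mathbb E\nu(x+\sqrt{1-t}\,G)$ is smooth and convex, and its gradient lies in $\mathrm{conv}\{\pm v_j\}$. Gaussian integration by parts gives
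$$\mathrm{tr}\nabla^2\nu_t(x)=(1-t)^{-1/2}\,\mathbb E\langle\nabla\nu(x+\sqrt{1-t}\,G),G\rangle\le\sqrt2\,\omega,\qquad\mathrm{tr}\nabla^2\nu_0(0)=\omega .$$

Let $K=\lceil288\log(r+1)\rceil$ and $t_i=i/(2K)$ for $0\le i\le K$. Let $U$ be a Brownian motion independent of $Y$. The matrices $H_i=\nabla^2\nu_{t_i}(U_{t_i})$ form a positive semidefinite martingale with $\mathbb E\,\mathrm{tr}H_i=\omega$. Hence
$$R_i=\mathrm{diag}\big(H_i/(2\omega),\ 1-\mathrm{tr}H_i/(2\omega)\big)$$
is a martingale of density matrices of order $r+1$. The martingale property gives
$$\sum_{i<K}\mathbb E\,\mathrm{tr}\,R_{i+1}(\log R_{i+1}-\log R_i)=\mathrm{Ent}(R_0)-\mathbb E\,\mathrm{Ent}(R_K)\le\log(r+1).$$
By Fact 2, some $i<K$ satisfies
$$\mathbb E\|H_{i+1}-H_i\|_*\le2\omega\sqrt{2\log(r+1)/K}\le\omega/6 .$$

Now replace the increment $U_{t_{i+1}}-U_{t_i}$ by $G/\sqrt{2K}$, where $G$ is the Gaussian of Lemma 3. The joint law of $(H_i,H_{i+1})$ is unchanged, and $H_i$ is independent of $J$.

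Conditionally on $U_{t_i}$, apply property 3 to $F(z)=\nabla\nu_{t_{i+1}}(U_{t_i}+z/\sqrt{2K})$. Since $F$ takes values in $\mathrm{conv}\{\pm v_j\}$, we have $\langle F(G),S\rangle\le3\epsilon$. With (6), this gives
$$3\epsilon\sqrt{2K}\ge\mathbb E\,\mathrm{tr}(H_{i+1}J)\ge\mathbb E\,\mathrm{tr}(H_{i+1}\tilde J)\ge\mathbb E\,\mathrm{tr}(H_i\tilde J)-\frac\omega6\ge\frac\omega6 .$$
Hence $\omega\le18\epsilon\sqrt{2K}$. ∎

### Theorem 4

Summing edge vectors along the path from $0$ to $Aw_j$ shows that $W=BL$. The choice of $V$ gives $\sum_e|L_{ej}|\le1$. Also
$$\sigma_e^2b_eb_e^T=4V^2A^{-1}\frac{d_ed_e^T}{|d_e|^2}A^{-1}\preceq\Sigma .$$
So the output is always a smoothed decomposition, and Theorem 1 gives privacy.

The function $\psi(A)=\mathbb E\|W^TAG\|_\infty$ is a norm on symmetric matrices. If $\psi(A)=1$, then $\max_j|Aw_j|\le\sqrt{\pi/2}$, so $z\mapsto\|W^TAz\|_\infty$ is $\sqrt{\pi/2}$-Lipschitz. Gaussian concentration gives
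$$\Pr\big(|\hat\psi(A)-1|>\tfrac14\big)\le2e^{-c(r^2+n)/(16\pi)}.$$
Take a union bound over a $\frac18$-net of the unit sphere of $\psi$, which has at most $17^{r^2}$ points. For large $c$, with probability at least $1-e^{-n}$ we have $\psi/2\le\hat\psi\le2\psi$ everywhere. Assume this event.

The matrix $A$ of step 2 has $\psi(A)\le2$, so $V=O(1)$ by Fact 3. We also have $s(\sigma_e)=O(p_e)$ and $|b_e|^2\le\mathrm{tr}\,\Sigma$. The cost is therefore $O(\mathrm{tr}\,\Sigma)=O(\mathrm{tr}A^{-2})$.

Finally, let $\epsilon\le1$. Take any private mechanism with error $E_0<\infty$, and let $\Gamma$ be given by Lemma 2. By Lemma 7, there is a universal $c'>0$ such that
$$\frac{c'\,\Gamma^{-1/2}}{\epsilon\sqrt{\log(r+1)}}$$
is feasible in step 2. Since $\mathrm{tr}\,\Gamma\le E_0$, we get $\mathrm{tr}A^{-2}=O(\epsilon^2\log(r+1)\,E_0)$. Theorem 1 and an infimum over mechanisms complete the proof. ∎
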